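# Forest Harvesting with Uniform Benefits: When Two Strip Widths Can Draw Any Picture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the two harvesting problems of Hochbaum and Pathria on a uniform forest. The forest is cut into a grid by rows and columns, cell benefits are proportional to area, and border benefits or costs are proportional to length. Each problem then depends only on the strip widths and one ratio $t>0$. For equal square cells, with at least two rows and two columns, we show that one of five explicit layouts is always optimal.

For strips of two widths $\alpha<\beta$, however close, the outcome is very different. Suppose that $t<2/\alpha+2/\beta$ and $t\ne 4\beta/(\alpha(2\beta-\alpha))$. Then for any $N\times N$ black-and-white picture, a number of strips polynomial in $N$ and $1/\varepsilon$ can be ordered so that every optimal layout draws the picture. Up to a fraction $\varepsilon$ of the cells, the layout follows one checkerboard on the black pixels and the other on the white pixels. This holds whatever decisions are imposed along the rim of the forest, and in that form the conditions on $t$ are necessary. We give the corresponding classification for every finite set of widths.

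**Additional Keywords:** forest harvesting, spatial layout, generalized independent set, Ising antiferromagnet

## Introduction

Consider a forest in which every hectare is as good as every other. The manager divides it into rectangular cells by straight boundaries running from side to side, and must decide which cells to harvest. Nothing in the land favors one place over another, so one might expect the best plan to be a simple repeating pattern. We ask whether this is so.

Hochbaum and Pathria (1997) studied two versions of the decision. In *Cutover Adjacency*, harvesting a cell earns a benefit, and a border between two harvested cells incurs a cost. This relaxes the model of Barahona, Weintraub and Epstein (1992), in which such borders are forbidden. In *Edge Effects*, which goes back to Hof and Joyce (1992), a border earns a benefit when exactly one of its cells is harvested. Hochbaum and Pathria reduced both problems to *Generalized Independent Set* and solved them on grids by a minimum cut. We examine the layouts that result in two situations.

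**Case 1: Equal Cells.** If the cells are equal squares, then all cells have the same benefits, and so do all borders. Hochbaum and Pathria suggested that the Edge Effects optimum might then have an analytic description. We give one, valid for both problems (Theorem 1).

This case is elementary. It is the Ising antiferromagnet in a uniform field, whose two checkerboard phases on the infinite lattice are classical (Dobrushin 1968). The only work concerns the sides and corners.

**Case 2: Unequal Strips.** The grid-like structures of Hochbaum and Pathria need not be evenly spaced. On uniform land it is natural to take benefits constant per unit of area and per unit of length. An instance with $p$ columns and $q$ rows is then described by only $p+q$ widths and one ratio.

Our main result is that no general pattern survives. For the range of ratios given in the abstract, the order in which strips of two widths are laid down can force the optimal layout to draw any prescribed picture (Theorem 2). In particular, this happens for the problem of harvesting the largest area with no two harvested cells adjacent. We also determine exactly which finite sets of widths, at which ratios, can force every picture regardless of the decisions along the rim (Theorems 2 and 3). With two widths there is one isolated ratio at which the effect disappears.

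We know of no earlier treatment of unequal strips, but the construction draws on several known ideas. Fishman and Aharony (1979) observed that irregularities in an antiferromagnet turn a uniform field into local preferences between the two checkerboards. The competition between such preferences and the cost of a boundary is that of Imry and Ma (1975). On a line, its outcome is governed by partial sums of the field (Bleher, Ruiz and Zagrebnov 1996; Fisher, Le Doussal and Monthus 2001). The universality theorem of De las Cuevas and Cubitt (2016) for planar Ising models uses fields and couplings chosen site by site. Here a width affects an entire strip, and no cell can be adjusted separately.

We begin by putting the two problems in a common form. We then analyze a grid of narrow strips interrupted by occasional wide ones. The wide columns will encode a walk on the integers, and the wide rows will select the level at which the walk is read. Finally we describe the layouts in the two cases.

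## Formal Description of the Uniform Harvesting Problems

Let the columns have widths $a_1,\dots,a_p$ and the rows have widths $b_1,\dots,b_q$. Rows and columns are both called *strips*. Cell $(i,j)$ has area $a_ib_j$, and is *even* or *odd* according to the parity of $i+j$. Two cells sharing a border are joined by an edge $e$, and $\ell_e$ is the length of that border. The *rim* consists of the first and last rows and columns.

We record a layout by the set $Z$ of cells left standing. Let $\ell(Z)$ be the total length of the borders with both cells in $Z$. Let $d_v$ be the total length of the borders that $v$ shares with other cells. The borders between a harvested and a standing cell have total length $\sum_{v\in Z}d_v-2\ell(Z)$. Those between two harvested cells have total length $\sum_e\ell_e-\sum_{v\in Z}d_v+\ell(Z)$. Up to a positive factor and an additive constant, both objectives therefore take the following form.

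**Problem Name:** *Uniform Harvesting*

**Instance:** *Strip widths, a ratio $t>0$, and $\nu\in\{1,2\}$. Cell $v$ has weight $W_v=d_v-t\cdot\mathrm{area}(v)$.*

**Optimization Problem:** *Find a set $Z$ of cells maximizing*
$$\mathrm{val}(Z)=\sum_{v\in Z}W_v-\nu\,\ell(Z).$$

Cutover Adjacency, with benefit $H$ per unit area and cost $C$ per unit length, has $\nu=1$ and $t=H/C$. Edge Effects, with benefits $H$ and $U$ per unit of harvested and standing area and $B$ per unit length, has $\nu=2$ and $t=(H-U)/B$. If $H<U$, we exchange the roles of harvested and standing cells. All results below hold for either value of $\nu$.

An $a\times b$ cell off the rim has weight
$$W(a,b)=2a+2b-tab .$$

**Definition:** A layout is *stable* if no change confined to cells off the rim increases its value.

Every optimal layout is stable, and so is a layout that is optimal subject to prescribed decisions on the rim. The restriction of a stable layout to a subrectangle is stable.

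**Definition:** A cell has *phase* $+$ if it is even and standing, or odd and harvested. Otherwise it has phase $-$. A *fault* is an edge whose cells have different phases, that is, whose cells are both standing or both harvested.

The layouts of constant phase are the two checkerboards.

**Definition:** A *picture* is a matrix $M\in\{+1,-1\}^{N\times N}$. Divide a structure with $NL$ columns and $NL$ rows into blocks of $L\times L$ cells, block $(g,k)$ lying in the $g$th group of columns and the $k$th group of rows. A layout *displays $M$ with error $\varepsilon$* if each block $(g,k)$ has at most $\varepsilon L^2$ cells whose phase is not $M_{gk}$.

Let $\Omega$ be a finite set of permitted widths. If $|\Omega|\ge2$, let $\alpha<\beta$ be its two smallest elements and put
$$t^*=\frac{4\beta}{\alpha(2\beta-\alpha)} .$$
Clearing denominators shows that
$$\max\{2/\alpha,\,4/\beta\}<t^*<2/\alpha+2/\beta<4/\alpha .$$

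**Definition:** The pair $(\Omega,t)$ is *flexible* if $|\Omega|\ge2$, $t<2/\alpha+2/\beta$, and either $|\Omega|\ge3$ or $t\ne t^*$.

## Wide Strips and the Generalized Independent Set Problem

### Splitting the Weights

Our basic tool moves weight from cells to edges, as in roof duality (Hammer, Hansen and Simeone 1984). Choose numbers $0\le y_e\le\nu\ell_e$, and define the *residual* of a cell by $r_v=W_v-\sum_{e\ni v}y_e$. Let a fault $e$ *cost* $y_e$ if both its cells are harvested, and $\nu\ell_e-y_e$ if both are standing.

**Lemma 1** *Every layout satisfies*
$$\mathrm{val}(Z)=\sum_e y_e+\sum_{v\in Z}r_v-(\text{total cost of the faults}).$$
*In particular, $\mathrm{val}(Z)\le\sum_e y_e+\sum_v\max\{r_v,0\}$.*

**Proof:** Substitute $W_v=r_v+\sum_{e\ni v}y_e$. An edge with zero, one or two cells in $Z$ then contributes $0$, $y_e$ or $2y_e-\nu\ell_e$, respectively. ■

We call $\mathrm{val}(Z)-\sum_e y_e$ the *gain* of $Z$.

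For the rest of this section, fix $\nu$ and a flexible pair $(\Omega,t)$. Constants, including those in $O(\cdot)$, depend only on these data. *Narrow* strips have width $\alpha$, and *wide columns* have width $\beta$. *Wide rows* have width $\gamma$, where $\gamma=\beta$ if $t\ne t^*$ and $\gamma$ is the third smallest element of $\Omega$ if $t=t^*$. A cell in both a wide row and a wide column is a *crossing*.

We work first on cylinders and tori of even circumference, in which parallel wide strips are far apart and every $a\times b$ cell has weight $W(a,b)$. Put
$$w=W(\alpha,\alpha),\qquad u=W(\alpha,\beta),\qquad u'=\max\{W(\alpha,\gamma),0\}.$$
Then $w>0$, $u>0$, and $2u-w=4\beta(1-t/t^*)$.

A cell of nonpositive weight may be deleted, or have its weight raised to zero. Neither operation lowers the value of any layout, and neither changes the optimal value.

*Suppose that $t<t^*$.* Raise the weight of each crossing to zero if it is negative. Set $y_e=w/4$ on borders of length $\alpha$, and $y_e=(2u-w)/4$ on borders of length $\beta$. Then $0<y_e<\ell_e$, and all residuals vanish except at the crossings. There the residual is $-t(\beta-\alpha)^2$ if $W(\beta,\beta)\ge0$, and $w-2u$ otherwise. Both numbers are negative.

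*Suppose that $t\ge t^*$.* The crossings have negative weight, and we delete them. If $u'=0$, we delete the wide rows entirely. On the remaining edges we choose $y_e$ as follows.

- An edge with an end in a wide column gets $u/4$. The exception is that a cell of a wide column adjacent to a crossing has $3u/8$ on each of its two horizontal edges.
- An edge with an end in a wide row is treated in the same way, with $u'$ for $u$ and the two directions exchanged.
- Among the other edges, a vertical edge in a column next to a wide column gets $(3w-u)/8$, and a horizontal edge in a row next to a wide row gets $(3w-u')/8$. All the rest get $w/4$.

Since $t>2/\alpha$, we have $w<2\alpha$. Also $u'\le u\le w/2$, so $0<y_e<\alpha\le\ell_e$. The identities
$$\tfrac u4+\tfrac w4+2\cdot\tfrac{3w-u}8=w,\qquad \tfrac u4+2\cdot\tfrac{3u}8=u,$$
and their counterparts for $u'$, show that the residuals vanish except at the four diagonal neighbors of each crossing. Each of these has residual $(w-u-u')/4$. This is positive, because $w>2u$ if $t>t^*$, and $u'<u$ if $t=t^*$.

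Call a cell *charged* if its residual is nonzero. In both cases we have the following properties.

1. Every fault costs between $\kappa$ and $\Lambda$, for constants $0<\kappa\le\Lambda$.
2. The charged cells of a crossing are within one step of it in each coordinate and have its parity. Their residuals have a common sign, and sum to a constant $Q\ne0$.
3. The value $y_e$ depends only on the direction of $e$ and the wide strips within distance one of its ends. The rule is symmetric under left-right reflection.

### Sections of a Cylinder

Index the rows modulo an even number $h$, with row $0$ wide and the others narrow. A narrow strip is *pure* if its undeleted cells all have the same phase. An impure narrow strip contains a fault. This remains true when row $0$ is deleted, since each column is then still a path.

A *section* is a run of consecutive columns containing exactly one wide column. For signs $s$ and $s'$, let $T(s,s')$ be the largest gain of a layout of the section whose first and last columns are pure, with phases $s$ and $s'$. The next lemma says that a wide column favors one phase by a fixed amount, while the price of changing phase can be tuned through $h$.

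**Lemma 2** *There are constants $h_0$, $K$ and $\mu\ne0$, and numbers $J_h$ for even $h\ge h_0$, with*
$$\kappa(h-1)\le J_h\le\Lambda h,\qquad J_{h+2}\le J_h+K,$$
*such that the following holds. If the wide column of a section has index $i$ and is at distance at least $Kh$ from both ends, then for either sign $s$,*
$$T(+,+)-T(-,-)=(-1)^i\mu,\qquad |T(s,s)|\le K,\qquad |T(s,-s)+J_h|\le K .$$

**Proof:** First consider equal end phases $s$. The layout of constant phase $s$ has gain at least $-|Q|$, and the residuals contribute at most $|Q|$ to any layout. So $|T(s,s)|\le|Q|$, and a best layout has at most $2|Q|/\kappa$ faults.

Let $d=\lfloor 2|Q|/\kappa\rfloor+2$, and take an even $h_0>2d+2$. On each of the four sides of the crossing, some narrow strip at distance between $2$ and $d$ is pure. The two rows have phase $s$ because they meet the end columns. The two columns have phase $s$ because they meet these rows. Give phase $s$ to every cell outside the frame that these four strips form around the crossing. This creates no fault and changes no charged cell.

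Thus $T(s,s)$ is the optimum of a problem on a window of fixed size. It has one value, $T_{\rm in}$, when the checkerboard $s$ leaves the charged cells standing, and another, $T_{\rm out}$, when it harvests them. The first identity follows with $\mu=T_{\rm in}-T_{\rm out}$.

A charged cell can depart from phase $s$ only if there is a fault. So if $Q>0$, then $T_{\rm in}=Q>T_{\rm out}$. If $Q<0$, then $T_{\rm out}=0>T_{\rm in}$. Hence $\mu\ne0$.

Next consider opposite end phases. On the infinite cylinder with one wide column, let $J_h$ be the least total fault cost of a layout with phase $s$ far to the left and $-s$ far to the right. The minimum is attained, since fault costs come from a finite set of positive numbers. Reflecting in the wide column, and shifting everything by one column, show that $J_h$ depends on neither $s$ nor $i$. Every narrow row contains a fault, and a straight transition has at most $h$ faults. This gives the two bounds on $J_h$. Extending a layout of the section by constant phases gives $T(s,-s)\le-J_h+|Q|$.

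A layout attaining $J_h$ has at most $\Lambda h/\kappa$ faults. Among its pure narrow columns, some two successive ones have phases $s$ and $-s$ in that order, and they are at most $\Lambda h/\kappa+2$ apart. Make the phase constant beyond each of them, so that all faults lie in the stretch between them. While this stretch is at distance at least $4$ from the wide column, move it two columns closer. By property 3, its cost does not change. For $K$ large enough the stretch now fits in the section, so $T(s,-s)\ge-J_h-|Q|$.

Finally, in a layout attaining $J_h$, one of the rows $2,\dots,h-2$ has at most $2\Lambda/\kappa$ horizontal faults. Replace that row by three rows with the same sequence of phases. Parities are preserved, so the old faults keep their costs, and there are at most $4\Lambda/\kappa$ new ones. Hence $J_{h+2}\le J_h+4\Lambda^2/\kappa$. ■

The lemma remains true if $K$ is increased. We take $K$ to be an integer with $K\ge(2\Lambda+1)/\kappa+2$, and fix an integer $A$ with
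$$(A-1)|\mu|\ge3K+1 .$$

### Encoding a Sequence of Signs

Let $R\ge N$ be an integer exceeding a sufficiently large constant. We construct $N$ row periods, and one column period for each sequence of $N$ signs.

**Rows.** For $1\le k\le N$, put $\lambda_k=2(R+k)A$. Let $h_k$ be the least even $h\ge h_0$ with $J_h\ge\lambda_k|\mu|$. Since $R$ is large, $h_k>h_0$. Lemma 2 gives $h_k=\Theta(R)$ and
$$\lambda_k|\mu|\le J_{h_k}\le\lambda_k|\mu|+K. \tag{1}$$

**Columns.** Given signs $m_1,\dots,m_N$, define a walk $\varphi$ with steps $\sigma_x=\varphi(x)-\varphi(x-1)=\pm1$. It starts at $\varphi(0)=0$, goes straight to $m_1(\lambda_1+A)$, then straight to $m_2(\lambda_2+A)$, and so on. Let $\tau_k$ be the time at which it reaches its $k$th target, and put $\tau=\tau_N=O(R^2)$. The targets before the $k$th have absolute value at most $\lambda_k-A$. Therefore
$$m_k\varphi(x)\ge-\lambda_k+A\quad(0\le x\le\tau_k),\qquad m_k\varphi(\tau_k)=\lambda_k+A. \tag{2}$$

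Give a wide column of index $i$ the sign of $(-1)^i\mu$. Let $D=3Kh_N+2$ and $P=2R^4$. On a cycle of $P$ columns, place wide columns with signs
$$\sigma_1,\dots,\sigma_\tau,\ \sigma_\tau,\dots,\sigma_1,$$
taking successive distances $D$ or $D+1$ to obtain the required parities. They span $O(R^3)$ columns. The rest of the cycle is a single run of narrow columns, the *long gap*. Leaving the long gap in either direction, one meets the signs $\sigma_1,\sigma_2,\dots$ in order.

**Lemma 3** *Consider the torus with these $P$ columns and with $h_k$ rows, of which only row $0$ is wide. In any layout whose value is within $1$ of the optimum, all but $O(R^3)$ columns are pure with phase $m_k$.*

**Proof:** Write $h=h_k$ and $m=m_k$.

First, each gap between successive wide columns contains at most $Kh$ impure columns. Otherwise, give phase $+$ to all columns of the gap at distance at least $2$ from the wide columns. No charged cell changes, at least $Kh-2$ faults disappear, and new costs arise on at most $2h$ edges. The value rises by at least $\kappa(Kh-2)-2\Lambda h>1$, a contradiction.

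By the choice of $D$, every gap therefore contains a pure column at distance at least $Kh$ from both of its wide columns. Suppose that the long gap contains such a column $c_0$ with phase $-m$. Choose one such column, of either phase, in each other gap. The chosen columns cut the torus into sections. They contain no faults and no charged cells, so the total gain is the sum of the gains of the sections.

Let $c_1,c_2,\dots$ be the chosen columns to the right of $c_0$. Let $x$ be the least index in $\{1,\dots,\tau_k\}$ for which $c_x$ has phase $m$, or let $x=\tau_k$ if there is none. Switch $c_0,\dots,c_{x-1}$ to phase $m$, keep $c_x$, and fill in the $x$ sections between them optimally. By Lemma 2, the gain of the first $x-1$ sections rises by at least $m\varphi(x-1)|\mu|$.

If $c_x$ has phase $m$, the gain of the last section rises by at least $J_h-2K$. By (1) and (2), the total rise is at least
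$$(-\lambda_k+A)|\mu|+\lambda_k|\mu|-2K\ge1 .$$
If $c_x$ has phase $-m$, then $x=\tau_k$, and the gain of the last section falls by at most $J_h+2K$. The total rise is at least
$$(\lambda_k+A-1)|\mu|-\lambda_k|\mu|-3K\ge1 .$$

Make the corresponding change to the left of $c_0$ at the same time. The two changes use different sections and agree on shared columns, so the value rises by at least $2$. This is a contradiction.

Hence all but $3Kh$ columns of the long gap are pure with phase $m$, and only $O(R^3)$ columns lie outside it. ■

### From the Torus to the Forest

A stable layout of a periodic region need not be periodic. We compare it with periodic layouts by the level-set rounding familiar from submodular minimization (Lovász 1983).

**Lemma 4** *Let $\Gamma$ be a rectangle of cells off the rim, with at most $L$ rows and $L$ columns. Suppose that its side lengths in cells are multiples of $P$ and $h_k$, and that reducing indices modulo $P$ and $h_k$ maps it $\rho$-to-one onto the torus of Lemma 3, preserving widths. If $Z$ is stable, there are layouts $Z_1,\dots,Z_\rho$ of the torus such that:*

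*(a) each undeleted cell of the torus has phase $+$ in as many of the $Z_j$ as it has copies in $\Gamma$ with phase $+$ in $Z$;*

*(b) all but $O(L)$ of the $Z_j$ have value within $1$ of the optimum.*

**Proof:** Let $\mathrm{OPT}$ be the optimal value on the torus. Let $\mathrm{val}_\Gamma$ count only the cells and edges inside $\Gamma$. Take an optimal layout of the torus that uses only cells of positive weight, and repeat it over $\Gamma$ in place of $Z$. Only $O(L)$ edges leave $\Gamma$, so stability gives
$$\mathrm{val}_\Gamma(Z)\ge\rho\cdot\mathrm{OPT}-O(L).$$

For a cell $v$ of the torus, let $n_v$ be the number of its copies with phase $+$. Give $v$ phase $+$ in $Z_j$ exactly when $j\le n_v$. Then (a) holds. Since parities are preserved, $v$ is standing in as many of the $Z_j$ as it has standing copies in $Z$.

Join opposite sides of $\Gamma$ by $O(L)$ extra edges, so that every edge of the torus has $\rho$ copies. Consider an edge with even end $v$ and odd end $v'$. Both ends are standing exactly when $v$ has phase $+$ and $v'$ has phase $-$. This occurs in $\max\{n_v-n_{v'},0\}$ of the $Z_j$, and on at least that many copies of the edge in $Z$. Deleting cells of nonpositive weight, or raising their weights, does not lower any value. Therefore
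$$\sum_j\mathrm{val}(Z_j)\ \ge\ \mathrm{val}_\Gamma(Z)-O(L)\ \ge\ \rho\cdot\mathrm{OPT}-O(L).$$
No term on the left exceeds $\mathrm{OPT}$, and (b) follows. ■

## Optimal Layouts for the Uniform Harvesting Problems

We will twice use a simple fact. A grid with $n$ cells and at least two rows and two columns has disjoint cycles covering $2\lfloor n/2\rfloor$ cells. If $n$ is even, the grid has a Hamiltonian cycle. If $n$ is odd, it splits into a $3\times3$ grid, which has a cycle of length $8$, and at most two grids of the first kind.

### Case 1: Equal Cells

We take the side of a cell as the unit of length.

**Theorem 1** *For a grid of unit squares with at least two rows and two columns, the following layouts are optimal.*

| Ratio | Cells left standing |
|---|---|
| $0<t\le2$ | all odd cells |
| $2\le t\le8/3$ | the odd cells other than corners |
| $8/3\le t\le3$ | the even cells other than corners |
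| $3\le t\le4$ | the even cells off the rim |
| $t\ge4$ | none |

**Proof:** The value of a layout is an affine function of $t$, so a layout that is optimal at two ratios is optimal between them. It suffices to check the endpoints, where we use the bound of Lemma 1. Let the grid have $n$ cells and $m$ edges.

At $t=0$, take $y_e=1$ everywhere. The bound is $m$, and the odd cells attain it.

At $t=2$, take $y_e=0$ on disjoint cycles covering $2\lfloor n/2\rfloor$ cells, and $y_e=1$ elsewhere. No residual is positive, so the bound is $m-2\lfloor n/2\rfloor$. The $\lfloor n/2\rfloor$ odd cells attain it. Corners have weight zero and may be dropped.

At $t=8/3$, take $y_e=0$ on the cycle around the rim, and $y_e=1/3$ elsewhere. The residuals are negative at the corners and zero at all other cells. Either parity class, with its corners removed, has no fault of positive cost and so attains the bound.

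At $t=3$, the $n'$ cells off the rim have weight $1$, the corners have weight $-1$, and the other cells have weight $0$. Take $y_e=1$ on a maximum matching of the cells off the rim, and $y_e=0$ elsewhere. The bound is $\lceil n'/2\rceil$, which the third and fourth layouts attain.

For $t\ge4$ no weight is positive, and at $t=4$ the fourth layout has value $0$. ■

### Case 2: Unequal Strips

**Theorem 2** *Let $(\Omega,t)$ be flexible. There is a constant $c$ with the following property. For every $N\times N$ picture $M$, every $0<\varepsilon<1$ and every integer $L\ge c(N+1/\varepsilon)^6$, there is a structure with $NL$ rows and $NL$ columns, with widths in $\Omega$, in which every stable layout displays $M$ with error $\varepsilon$. All but a fraction $\varepsilon$ of the strips have width $\alpha$.*

**Proof:** Let $R=\lceil c'(N+1/\varepsilon)\rceil$ for a large constant $c'$, and choose $c$ so that $L\ge R^6$.

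In the $k$th group of rows, make row $j$ wide exactly when $h_k$ divides $j$. For the $g$th group of columns, form the column period of the signs $M_{g1},\dots,M_{gN}$, and give column $i$ the width of column $i \bmod P$ of that period. The wide strips form a fraction $O(1/R)$ of all strips.

Let $Z$ be stable, and consider block $(g,k)$. All but $O(LP)$ of its cells lie in a rectangle $\Gamma$ to which Lemma 4 applies. At most $L^2/h_k$ cells of $\Gamma$ are copies of deleted cells. By Lemma 4(a), we can count the other cells whose phase is not $M_{gk}$ by counting them in $Z_1,\dots,Z_\rho$.

By Lemma 3, a fraction $O(1/R)$ of the cells have the wrong phase in each $Z_j$ that is within $1$ of the optimum. By Lemma 4(b), the remaining $Z_j$ have $O(LPh_k)=O(LR^5)$ cells in total. So the number of cells of the wrong phase in the block is
$$O(L^2/R+LR^5)=O(L^2/R).$$
Both claims follow when $c'$ is large enough. ■

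**Corollary 1** *Let $\alpha<\beta$ be any two widths. Every $N\times N$ picture is displayed with error $\varepsilon$ by all maximum-area harvests with no two harvested cells adjacent, on some structure with $O(N(N+1/\varepsilon)^6)$ strips of these widths.*

**Proof:** Take $\nu=1$ and $0<t<1/\beta$, so that $t<t^*$. If two harvested cells share a border of length $\ell$, leaving one of them standing saves at least $\ell$ and loses at most $t\beta\ell<\ell$. The optimal layouts are therefore exactly the harvests described, and Theorem 2 applies. ■

**Corollary 2** *Let $(\Omega,t)$ be flexible, and fix a picture and an error $\varepsilon>0$. Choose the widths of $n$ rows and $n$ columns independently and uniformly from $\Omega$. With probability tending to $1$ as $n\to\infty$, some subrectangle displays the picture with error $\varepsilon$ in every optimal layout.*

**Proof:** The two finite sequences of widths in Theorem 2 occur consecutively, starting at odd indices, with probability tending to $1$. An optimal layout restricts to a stable layout of the subrectangle that they determine. ■

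We now show that flexibility is necessary for the conclusion of Theorem 2.

**Theorem 3** *Suppose that $(\Omega,t)$ is not flexible. Then every structure with widths in $\Omega$, and with at least two rows and two columns, has a stable layout with at most five distinct row patterns. Such a layout cannot display an $11\times11$ picture with distinct rows with error less than $1/22$.*

**Proof:** If $|\Omega|=1$, rescale and use Theorem 1, whose layouts have at most four row patterns.

Suppose that $\Omega=\{\alpha,\beta\}$ and $t=t^*$. Put $w=W(\alpha,\alpha)$, so that $W(\alpha,\beta)=w/2$ and $W(\beta,\beta)<0$. Take $y_e=w/4$ on borders of length $\alpha$, and $y_e=0$ on borders of length $\beta$. Off the rim, the residuals are negative on the $\beta\times\beta$ cells and zero elsewhere. Leave standing all even cells that are not $\beta\times\beta$. Every fault then costs zero, so the layout is stable by Lemma 1. The pattern of a row depends only on its width and parity.

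Suppose that $t\ge2/\alpha+2/\beta$. Give each $a\times b$ rim cell the weight $W(a,b)$. This does not affect stability, so it suffices to find an optimal layout for the new weights. Only $\alpha\times\alpha$ cells can have positive weight, and we harvest all others. If $w=W(\alpha,\alpha)\le0$, we harvest everything.

Otherwise $0<w<2\alpha$, and the $\alpha\times\alpha$ cells form mutually nonadjacent rectangles. In each rectangle, number the rows and columns from $1$ and leave the even cells standing. If the rectangle has $n$ cells, this has value $w\lceil n/2\rceil$. We compare it with the bound of Lemma 1.

- If both sides are at least $2$, take $y_e=w/2$ on disjoint cycles covering $2\lfloor n/2\rfloor$ cells, and $0$ elsewhere. The bound is $w\lceil n/2\rceil$.
- If the rectangle is a path and $n$ is odd, take $y_e=w/2$ throughout. The bound is the same.
- If it is a path and $n$ is even, let $z=\min\{w,\nu\alpha\}$ and use $z,\,w-z,\,z,\dots,z$ along the path. The bound is $wn/2+w-z$. It is attained if we also leave the last cell standing when $w>\nu\alpha$.

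Rows of width other than $\alpha$ are entirely harvested. The pattern of any other row depends only on its place in its run of rows of width $\alpha$: alone, at an odd position of a longer run, at an even position but not last, or at an even position and last. This gives at most five patterns.

Finally, suppose that a layout displays an $11\times11$ picture with error less than $1/22$. Each group of rows contains a row with fewer than $L/2$ cells of the wrong phase in total. The pattern and parity of that row determine the corresponding row of the picture, by majority in each block. Five patterns therefore allow at most ten distinct picture rows. ■

## Concluding Remarks

We have described how the cell structure of a uniform forest affects its best layout. Equal cells give a checkerboard trimmed at the rim, or a clear cut. Unequal strips can force any picture, independently of the rim, exactly when the widths and the ratio form a flexible pair. Since $\beta$ may be arbitrarily close to $\alpha$, the regular pattern depends on the evenness of the survey as well as the uniformity of the land. Large features in a computed plan may thus be products of the grid alone.

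Three issues remain.

1. We have not optimized the block size. For $\varepsilon<1/2$ a structure forces at most one picture, so a value of $L$ that serves all $N\times N$ pictures satisfies $|\Omega|^{2NL}\ge2^{N^2}$. For fixed $\varepsilon$, the least such $L$ lies between constant multiples of $N$ and $N^6$.

2. For unequal strips, Theorem 3 gives stable layouts, which need not be globally optimal. At $t=t^*$ in particular, we do not know how intricate a layout the rim alone can produce.

3. Corollary 2 concerns rare parts of a randomly spaced forest. It would be interesting to know whether the decision at a typical cell becomes independent of the rim as the forest grows, as the argument of Imry and Ma suggests.

## Appendix 1. Numerical Examples

### Equal Cells

**Instance:** A $5\times5$ grid of unit squares, in which all four corners are even.

**Solution:** The twelve odd cells have value $40-12t$. The nine even cells other than corners have value $32-9t$, and the five even cells off the rim have value $20-5t$. Comparing these with each other and with $0$ gives changes of layout at $t=8/3$, $3$ and $4$.

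The $3\times3$ Edge Effects example of Hochbaum and Pathria has $t=3$. The fourth layout of Theorem 1 leaves only its center standing, in agreement with their minimum cut.

### Unequal Strips

**Instance:** $\Omega=\{1,2\}$, so that $W(1,1)=4-t$, $W(1,2)=6-2t$ and $W(2,2)=8-4t$.

**Solution:** The pair is flexible exactly when $0<t<3$ and $t\ne8/3$.

1. At $t=1$, short borders get $y_e=3/4$ and long borders get $y_e=5/4$. Each crossing has residual $-1$, and favors the checkerboard that harvests its parity class.
2. At $t=14/5$, the crossings are deleted, and each diagonal neighbor has residual $1/10$. The preference is reversed.
3. At $t=8/3$, the two positive weights are $4/3$ and $2/3$. They are absorbed exactly by $y_e=1/3$ on the short borders, and neither checkerboard is favored.
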